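\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\NISQ}{\mathsf{NISQ}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{NISQ Speedups Need Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cotler, Huang and Li separated $\NISQ$ from $\BPP$ with an oracle that stores each value at exponentially many addresses. We ask how much redundancy is necessary. Say that an oracle on $n$ bits has redundancy $B$ if each value is uniformly random given the rest of the table, once $B-1$ entries at distant addresses are withheld. We show that the critical redundancy at noise rate $\lambda$ is $2^{\Theta(\lambda n)}$. Below it, each of up to $2^{\Omega(\lambda n)}$ noisy quantum queries can be replaced by a \emph{single classical query}, even if the rest of the computer is noiseless.

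Relative to a random oracle, the largest $\NISQ$ query speedup is polynomial, of degree $\Theta(1/\lambda)$. This includes search and sampling problems, where noiseless algorithms achieve exponential speedups. The same method shows that the unmodified Simon and Forrelation problems have $\NISQ$ query complexity $2^{\Theta(\lambda n)}$. In contrast, if the address is depolarized only before or only after each query, then the Yamakawa--Zhandry query speedup survives at every noise rate below one.
\end{abstract}

\section{Introduction}

Much of the unconditional evidence for quantum speedups comes from oracle problems, such as Simon's problem~\cite{Sim}, Forrelation~\cite{AA18}, and the search problem of Yamakawa and Zhandry~\cite{YZ}. The last of these stands out because its oracle is uniformly random. For decision problems, a random oracle permits only polynomial query speedups, as conjectured in~\cite{AA14} and recently proved by Turturean~\cite{Tur}. For search and sampling problems, a noiseless quantum computer needs no structure in the oracle at all.

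Chen, Cotler, Huang and Li~\cite{CCHL} introduced the class $\NISQ$ to study which speedups remain available to noisy devices. In their model, a classical computer runs quantum circuits in which every qubit is depolarized at a constant rate $\lambda$ between layers. Both the computer and the circuits may query the oracle. They built two variants of Simon's oracle. One is designed to be destroyed by noise, and separates $\NISQ$ from $\BQP$. The other resists noise by repeating every value at exponentially many addresses, and separates $\NISQ$ from $\BPP$.

These constructions suggest a question about the oracle itself. \emph{How redundant must an oracle be before a noisy device gains anything from querying it in superposition?} It is not obvious that any redundancy is needed. A device can protect a query by entangling it with its workspace, and such techniques keep Grover's speedup almost intact when weak noise follows each query~\cite{SC}. We show that they cannot help under the noise model of~\cite{CCHL} until exponentially many queries have been made, unless the oracle supplies redundancy of its own.

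\paragraph{Measuring redundancy.}
We count the entries of the truth table that must be erased to make one value completely unpredictable. We also record how far away those entries are, since local noise does little to separate addresses that differ in few bits.

\begin{definition}[Redundancy]\label{def:red}
Let $1\le d\le n$. A distribution over functions $f:\bits^n\to\bits^m$ has \emph{redundancy at most $B$ at distance $d$} if there is a graph on $\bits^n$, with closed neighborhoods $\Gamma(x)\ni x$, such that:
\begin{enumerate}
\item $|\Gamma(x)|\le B$ for every $x$;
\item adjacent addresses differ in at least $d$ bits;
\item each $f(x)$ is uniform and independent of the tuple $(f(x'))_{x'\notin\Gamma(x)}$.
\end{enumerate}
\end{definition}

\noindent A random oracle has $B=1$ and $d=n$. A random function with period $s$ has $B=2$ and $d=|s|$. A random function that is constant on the cosets of a subspace $H$ has $B=|H|$, and $d$ is the minimum distance of $H$.

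\section{Main Results}

Section~\ref{sec:red} determines the critical redundancy. Sections~\ref{sec:rand} and~\ref{sec:two} treat random oracles and two standard problems, and Section~\ref{sec:one} identifies the feature of the noise that is responsible. Throughout, $\lambda>0$ is fixed. All proofs are in the appendix.

\subsection{The critical redundancy}\label{sec:red}

\begin{theorem}[Noisy queries are classical queries]\label{thm:main}
Let $f$ have redundancy at most $B$ at distance $d$, and let $B,T\le e^{\lambda d/100}$. Every $\NISQ_\lambda$ algorithm making $T$ queries can be simulated by a classical algorithm making $T$ queries. The total variation distance between their output distributions, averaged over $f$, is at most $20e^{-\lambda d/100}$.
\end{theorem}

\noindent The simulation preserves the whole output distribution, as judged by an observer who knows all of $f$. It holds for every output length $m$. It uses only the noise on the address qubits immediately before and after each query, so it also applies to fault-tolerant computers of any depth with a noisy connection to the oracle. The simulator does not depend on the graph in Definition~\ref{def:red}, so the theorem extends to mixtures in which the graph is secret.

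At distance $d=\Omega(n)$, the bound on $B$ is optimal up to the constant in the exponent.

\begin{theorem}[Sufficient redundancy]\label{thm:enough}
Let $\lambda\le1/100$. For infinitely many $n$ there is a mixture of distributions, each of redundancy at most $2^{100\lambda n}$ at distance $n/10$, that a $\NISQ_\lambda$ algorithm distinguishes from a random oracle with $O(n)$ queries. Classical algorithms need $2^{\Omega(\lambda n)}$ queries.
\end{theorem}

\noindent The simulator in Theorem~\ref{thm:main} is simple. It tests whether the answer register is in the state $\ket{+}^{\otimes m}$, on which the oracle acts trivially. If it is not, the simulator measures the address and queries it classically.

The analysis has two main steps. First, noise before and after a query combines to \emph{cut} each address wire with probability exactly $\lambda$. On a cut wire the oracle receives a random bit that the algorithm never sees, so the query goes to a hidden random subcube. Second, when different subcubes carry nearly independent values, the interference between addresses averages out over the choice of subcube.

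The noisy channel and its replacement need not be close. For Boolean $f$ and small $\lambda$, a noisy query on $\ket{+}^{\otimes n}\ket{-}$ produces entropy $O(n\lambda\log(1/\lambda))$, while the simulator leaves the address maximally mixed. Someone who knows $f$ can tell these states apart. The content of the theorem is that a measurement chosen with few queries cannot.

\subsection{Random oracles}\label{sec:rand}

\begin{theorem}[Random oracles]\label{thm:rand}
With probability one over a random oracle, the following holds for all large $s$. Every $\NISQ_\lambda$ algorithm running in time $s$, on every input and with any classical advice, can be simulated to total variation distance $1/s$ with $s^{O(1/\lambda)}$ classical queries.

Conversely, for $\lambda\le1/100$ there is a search problem on a random Boolean oracle that $\NISQ_\lambda$ solves in time $s$ and that requires $s^{\Omega(1/\lambda)}$ classical queries.
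\end{theorem}

\noindent In particular, $\NISQ$ cannot solve the Yamakawa--Zhandry problem in polynomial time. For search problems, a random oracle therefore separates $\NISQ$ from $\BQP$.

For Boolean oracles the simulator needs only the values at addresses of length $O(\lambda^{-1}\log s)$. Given these, each run of the device can be replaced by an oracle-free quantum circuit of polynomial size. Thus, if ordinary quantum circuits can be sampled efficiently by classical computers, then so can $\NISQ$ algorithms with a random Boolean oracle. For noiseless algorithms that conclusion is unconditionally false~\cite{YZ}.

\subsection{Simon's problem and Forrelation}\label{sec:two}

The $\NISQ$ complexities of the Yamakawa--Zhandry problem, the original Simon's problem, and Forrelation were all left open in~\cite{CCHL}. The first is handled above. For the other two we find the order of the exponent.

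\begin{theorem}[Simon and Forrelation]\label{thm:two}
On $n$-bit addresses, Simon's problem and Forrelation both have $\NISQ_\lambda$ query complexity $2^{\Theta(\lambda n)}$.
\end{theorem}

\noindent Without noise they take $O(n)$ and $O(1)$ queries. Forrelation does not have small redundancy in the exact sense of Definition~\ref{def:red}, but its correlations are weak enough for the same proof to work.

\subsection{Noise on one side of the oracle}\label{sec:one}

One might suspect that any strong local noise has the effect described in Theorem~\ref{thm:main}. This is false.

\begin{theorem}[One-sided noise]\label{thm:one}
For every $\lambda<1$ there is a search problem on a random oracle with $n$-bit addresses, for infinitely many $n$, with the following properties. A solution can be checked with at most $n$ classical queries, and finding one takes $2^{n^{1/3}}$ classical queries. An otherwise noiseless quantum algorithm finds one with $n^2$ queries, if the address qubits are depolarized at rate $\lambda$ only before each query, or only after each query.
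\end{theorem}

\noindent So $99\%$ noise on one side of the oracle leaves an exponential query speedup, while $0.01\%$ noise on both sides removes it.

\section{Related Work}

\paragraph{Oracle separations with noise.}
The lower bound against $\NISQ$ for the lifted Simon oracle in~\cite{CCHL} shows that the noisy oracle is close, as a channel, to a trivial one. Cotler, Gong and Kannan~\cite{CGK} extend it to fault-tolerant computers with noisy queries. That argument needs an oracle whose useful addresses are rare, and it does not apply to random oracles. Chia, Hsieh, Hung and Kuo~\cite{CHHK} study Forrelation at vanishing noise rates. They expect their separation to fail at a constant rate without error correction or a modified oracle, which agrees with Theorem~\ref{thm:two}.

\paragraph{Noisy queries.}
Lower bounds for search, collision finding and related tasks are known when the whole query register is depolarized or dephased with some probability~\cite{Ros23,HLS,CGLS,ARS}. At a constant rate, those models leave a constant fraction of queries untouched. Rosmanis~\cite{Ros24} showed that two-sided noise on a single qubit removes Grover's speedup, while one-sided noise does not. Theorems~\ref{thm:main} and~\ref{thm:one} show that the same distinction can have exponential consequences. Shen and Choi~\cite{SC} distill a clean query from $2^{\gamma n}$ queries with weak one-sided noise. Their lower bound concerns distillation protocols satisfying error-correction conditions, whereas ours applies to all algorithms.

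\paragraph{The need for structure.}
The Aaronson--Ambainis theorem~\cite{Tur,HMP} approximates the acceptance probability of a quantum algorithm on most oracles, with polynomial overhead. It cannot extend to search or sampling~\cite{YZ,Aar10}. For noisy queries, Theorem~\ref{thm:main} covers both, with no overhead in its range of parameters. It also covers structured oracles such as Simon's.

\paragraph{Techniques.}
We use the hybrid argument of~\cite{BBBV}. Resampling an oracle at unpredictable locations is a standard tool in cryptography~\cite{GHHM}, and the measurement made by our simulator resembles reading a one-entry compressed oracle~\cite{Zha19}. The combination of query weights with Talagrand's inequality is due to Blanc, Docter, Strassle and Tan~\cite{BDST}. The search problem in Theorem~\ref{thm:rand} is a variant of Fourier fishing~\cite{Aar10}. Theorem~\ref{thm:one} adapts the construction of~\cite{YZ}, which builds on Regev's reduction~\cite{Reg}. Its analysis averages over cosets as in~\cite{CT}.

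\section{Outlook}

Our results locate the critical redundancy only up to a constant in the exponent. It would be interesting to find that constant, which plays the role of a channel capacity for oracles. The distance condition also deserves study. Periods of logarithmic weight, considered in the last appendix of~\cite{CCHL}, fall outside Theorem~\ref{thm:main}, and we do not know the largest speedup that correlations between nearby addresses can support.

Theorems~\ref{thm:enough} and~\ref{thm:one} concern query complexity, and their decoding steps use exhaustive search. Theorem~\ref{thm:one} also assumes a noiseless answer register. We leave open whether it holds at all noise rates with efficient decoding and noisy answers. Finally, our lower bounds concern black boxes. They do not apply to a function whose circuit is known and can be run fault-tolerantly.

\appendix

\section{The Query Model}

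Let $D_\lambda[\rho]=(1-\lambda)\rho+\lambda\,\mathrm{tr}(\rho)I/2$. For $f:\bits^n\to\bits^m$, let $\mathcal U_f$ be the channel of the unitary $U_f\ket{x,v}=\ket{x,v\oplus f(x)}$. We call the two registers the \emph{address} and the \emph{answer}. Let $\mathcal P$ be the channel that measures the projectors
\[
\Pi_\bot=I\otimes\proj{+}^{\otimes m},\qquad
\Pi_x=\proj{x}\otimes\bigl(I-\proj{+}^{\otimes m}\bigr)\quad(x\in\bits^n)
\]
and forgets the outcome.

\begin{definition}[Queries and algorithms]
An \emph{ideal query} is $\mathcal U_f$. A \emph{classical query} is an ideal query preceded by a measurement of the address. A \emph{$\lambda$-noisy query} and a \emph{$\lambda$-measured query} are, respectively,
\[
D_\lambda^{\otimes n}\circ\mathcal U_f\circ D_\lambda^{\otimes n}
\qquad\text{and}\qquad
D_\lambda^{\otimes n}\circ\mathcal U_f\circ\mathcal P\circ D_\lambda^{\otimes n},
\]
with the noise acting on the address. A \emph{$T$-query algorithm} $A$ interleaves $T$ queries with arbitrary channels independent of $f$, and then measures. We write $A^f$ for its output distribution. We write $\bar A$ for the algorithm with its noisy queries replaced by measured ones.
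\end{definition}

\noindent On outcome $\bot$ the oracle acts trivially, and on outcome $x$ it acts as $X^{f(x)}$. Hence an algorithm with $T$ classical or measured queries can be simulated exactly with $T$ classical queries, by storing its state and sampling each outcome. If $m=1$, then $X^{f(x)}$ is a global phase on outcome $x$, so a measured query does not depend on $f$ at all.

A $\NISQ_\lambda$ algorithm~\cite{CCHL} is a classical algorithm that makes classical queries and runs circuits. A circuit starts in the all-zero state and ends with a measurement of every qubit. Each layer consists of disjoint two-qubit gates or one oracle call. The channel $D_\lambda$ acts on every qubit at the start and after each layer.

\begin{lemma}\label{lem:fit}
A $\NISQ_\lambda$ algorithm making $T$ queries is a $2T$-query algorithm whose queries are classical or $(\lambda/2)$-noisy.
\end{lemma}

\begin{proof}
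Since $(1-\lambda/2)^2\ge1-\lambda$, we have $D_\lambda=D_{\lambda/2}\circ D_{\lambda'}\circ D_{\lambda/2}$ for some $\lambda'\in[0,1]$. This gives every oracle call its own noise on both sides, even when calls are consecutive. All other noise is absorbed into the algorithm. Dummy queries, whose results are discarded, make the two query types alternate in a fixed order.
\end{proof}

\noindent A classical simulation can skip the dummy queries.

\section{Preliminaries}

The \emph{weight} of a query on a set of addresses is the probability that measuring its address gives an element of the set.

\begin{lemma}[Hybrid argument~\cite{BBBV}]\label{lem:bbbv}
Consider two executions of an algorithm in which the $t$-th ideal query is made to $f_t$ and to $f'_t$, respectively. Let $w_t$ be the weight of that query, in the first execution, on the set where $f_t\ne f'_t$. The two output distributions are within total variation distance $2\sum_t\sqrt{w_t}$.
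\end{lemma}

\begin{lemma}[Convex distance inequality~\cite{Tal}]\label{lem:tal}
Let $G$ have probability at least $1/2$ in a finite product space. Except with probability $2e^{-t^2/4}$, a random point $a$ has the following property. For every nonnegative vector $w$, there is $a'\in G$ with $\sum_{u:a_u\ne a'_u}w_u\le t\|w\|_2$.
\end{lemma}

\noindent \emph{Simon's circuit} applies Hadamard gates to the address, calls the oracle, and applies Hadamard gates again.

\begin{lemma}\label{lem:simon}
In $\NISQ_\lambda$, Simon's circuit outputs the address $y\oplus e$. Here $y$ is distributed as the noiseless output, and the bits of $e$ are independent of $y$ and of each other, with $\E(-1)^{e_i}=(1-\lambda)^4$. In particular $\Pr[e_i=1]\le2\lambda$.
\end{lemma}

\begin{proof}
View the noise as random Pauli errors. Those before the oracle leave the address in a state $Z^{e'}\ket{+}^{\otimes n}$ and the answer in a basis state. The operator $Z^{e'}$ commutes with $U_f$, and the choice of basis state does not affect the address outcome. Later errors only flip outcomes. Each of the four noise layers flips each address outcome with probability $\lambda/2$.
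\end{proof}

\section{The Critical Redundancy}

This section proves the following form of Theorem~\ref{thm:main}, and then Theorem~\ref{thm:enough}.

\begin{theorem}\label{thm:formal}
Let $f$ have redundancy at most $B$ at distance $d$, and put $\delta=B(1-\lambda/2)^d$. Let $A$ be a $T$-query algorithm, with queries of any type. Replacing one $\lambda$-noisy query by a $\lambda$-measured query changes the output distribution by at most $7T^{1/2}\delta^{1/4}$ in total variation, on average over $f$. Consequently, if all noisy queries have rate $\lambda$,
\[
\E_f\,\tv(A^f,\bar A^f)\le7\,T^{3/2}\delta^{1/4}.
\]
\end{theorem}

\noindent By Lemma~\ref{lem:fit}, the error for a $\NISQ_\lambda$ algorithm is at most $20\,T^{3/2}B^{1/4}e^{-\lambda d/16}$. This gives Theorem~\ref{thm:main}.

\subsection{Two layers of noise cut a wire}

Let $\Delta$ be the qubit channel that multiplies off-diagonal entries by $1-\lambda$. Let $\mathcal R$ measure a qubit in the standard basis and then flip it with probability $1-\lambda/2$.

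\begin{lemma}[Cutting]\label{lem:cut}
Let $\Psi$ be a channel whose Kraus operators have the form $\sum_x\proj{x}\otimes K_x$. For $S\subseteq[n]$ and $r\in\bits^S$, let $\Psi_r$ be the channel induced on the other registers when the address bits in $S$ equal $r$. Then
\[
D_\lambda^{\otimes n}\circ\Psi\circ D_\lambda^{\otimes n}
=\E_{S,r}\Bigl[\mathcal R^{\otimes S}\otimes\bigl(\Delta^{\otimes([n]\setminus S)}\circ\Psi_r\bigr)\Bigr],
\]
where $S$ contains each index independently with probability $\lambda$, and $r$ is uniform.
\end{lemma}

\begin{proof}
Consider one address qubit, with all other qubits included in the second register. We claim that
\begin{equation}\label{eq:cut}
D_\lambda\circ\Psi\circ D_\lambda
=(1-\lambda)\,\Delta\circ\Psi+\lambda\,\mathcal R\otimes\tfrac12(\Psi_0+\Psi_1).
\end{equation}
On an input $\ket a\!\bra b\otimes\sigma$ with $a\ne b$, both sides equal $(1-\lambda)^2\Psi[\ket a\!\bra b\otimes\sigma]$. Now put $p=\lambda/2$ and $b=1-a$. On $\proj a\otimes\sigma$, the left side is
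\[
\bigl((1-p)^2\proj a+p(1-p)\proj b\bigr)\otimes\Psi_a[\sigma]
+\bigl(p^2\proj a+p(1-p)\proj b\bigr)\otimes\Psi_b[\sigma].
\]
Since $(1-p)^2=(1-2p)+p^2$, this equals
\[
(1-2p)\proj a\otimes\Psi_a[\sigma]+p\bigl(p\proj a+(1-p)\proj b\bigr)\otimes(\Psi_0+\Psi_1)[\sigma],
\]
which is the right side. Apply~\eqref{eq:cut} to each address qubit in turn.
\end{proof}

\noindent The lemma applies to both $\mathcal U_f$ and $\mathcal U_f\circ\mathcal P$. In each case $\Psi_r$ is the same operation for the restricted function $y\mapsto f(r,y)$. The string $r$ affects the algorithm only through this function.

\subsection{One query to a hidden function}

Fix an algorithm making one ideal query to $g:Y\to\bits^m$. Let $p_g$ be its output distribution, and let $\bar p_g$ be the distribution when $\mathcal P$ is inserted before the query.

\begin{lemma}\label{lem:onequery}
If $g_1,\dots,g_M$ are independent uniformly random functions, then
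\[
\E\,\tv\Bigl(\frac1M\sum_ip_{g_i},\ \frac1M\sum_i\bar p_{g_i}\Bigr)\le M^{-1/2}.
\]
\end{lemma}

\begin{proof}
Purify the algorithm and refine its measurement, which can only increase the distance. It then applies $U_g$ to a state $\ket\psi$ and measures in a basis $\{\ket{\phi_z}\}$. Fix $z$, and set
\[
a=\bra{\phi_z}\Pi_\bot\ket\psi,\qquad h_y=\bra{\phi_z}X^{g(y)}\Pi_y\ket\psi .
\]
The variables $h_y$ are independent. They have mean zero because $\E X^{g(y)}=\proj+^{\otimes m}$. We have $p_g(z)=|a+\sum_yh_y|^2$ and $\bar p_g(z)=|a|^2+\sum_y|h_y|^2$, so
\[
p_g(z)-\bar p_g(z)=\sum_y2\,\mathrm{Re}(a^*h_y)+\sum_{y<y'}2\,\mathrm{Re}(h_y^*h_{y'}).
\]
The terms on the right have mean zero and are pairwise uncorrelated. With $v=\sum_y\E|h_y|^2$, the variance is therefore at most
\[
4|a|^2v+2v^2\le2(|a|^2+v)^2=2\bigl(\E\,\bar p_g(z)\bigr)^2.
\]
An average of $M$ independent copies has expected absolute value at most $\sqrt{2/M}\;\E\,\bar p_g(z)$. Sum over $z$ and divide by two.
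\end{proof}

\subsection{Decoupling one query from the others}

Call the query that is to be replaced \emph{special}. Each of the other $T-1$ queries is an ideal query surrounded by fixed channels, so we treat them as ideal.

Draw $S$ as in Lemma~\ref{lem:cut}, then independent uniform strings $r_1,\dots,r_M\in\bits^S$, and a uniform index $j\in[M]$. All of these are independent of $f$. Let $C_i=\{x:x_S=r_i\}$. By Lemma~\ref{lem:cut}, the output distribution on $f$ is the average of the following \emph{real execution}: the wires in $S$ are cut, the special query goes to $f(r_j,\cdot)$, and the other queries go to $f$.

Suppose we can also construct random functions $f',g_1,\dots,g_M$ from $(f,S,r_1,\dots,r_M)$ and fresh randomness, such that the $g_i$ are independent and uniform given $S$ and $f'$. In the \emph{decoupled execution}, the special query goes to $g_j$ and the others go to $f'$.

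\begin{lemma}[Decoupling]\label{lem:dec}
Compare the output distributions of the real and decoupled executions with all these random variables fixed. Suppose their expected distance is at most $\varepsilon$, whether the special query is noisy or measured. Then replacing the special query changes the output distribution by at most $2\varepsilon+M^{-1/2}$, on average over $f$.
\end{lemma}

\begin{proof}
By convexity and the triangle inequality, passing to the two decoupled executions costs at most $2\varepsilon$. By convexity again, we may compare these with every variable except $j$ fixed. Given $S$ and $f'$, they are the two versions of a fixed one-query algorithm applied to $g_j$. Lemma~\ref{lem:onequery} bounds their expected distance by $M^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

\paragraph{The coupling.}
Call $x\in C_i$ \emph{isolated} if $\Gamma(x)\cap C_i=\{x\}$ and $\Gamma(x)\cap C_{i'}=\emptyset$ for all $i'\ne i$. Set $g_i(y)=f(r_i,y)$ if $(r_i,y)$ is isolated, and let $g_i(y)$ be a fresh uniform value otherwise. Let $R$ be the union of the sets $\Gamma(x)$ over $x\in\bigcup_iC_i$. Draw $f'$ from the oracle distribution conditioned on agreeing with $f$ outside $R$.

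Fix $S,r_1,\dots,r_M$. If $x$ is isolated, then $\Gamma(x)$ contains no other isolated address and no address outside $R$. So $f(x)$ is uniform given the values at all those addresses. It follows that the values at isolated addresses are jointly uniform and independent of $f$ outside $R$. Hence $f'$ has the oracle distribution, the $g_i$ are uniform, and all these functions are independent. This joint law does not depend on the $r_i$. Therefore
\begin{equation}\label{eq:indep}
(f',g_1,\dots,g_M,j)\ \text{ is independent of }\ (r_1,\dots,r_M)\ \text{ given }S.
\end{equation}

We use the following estimate twice. If an address $u$ is independent of $r_i$ given $S$, then
\begin{equation}\label{eq:hit}
\Pr[\Gamma(u)\cap C_i\ne\emptyset]\le B\,\E\,2^{-|S|}=B(1-\lambda/2)^n\le\delta.
\end{equation}

\paragraph{Moving the special query to $g_j$.}
In the real execution, the state entering the special query depends only on $f$. Let $\xi$ be the result of measuring its address. Let $x$ equal $r_j$ on $S$ and $\xi$ elsewhere. The expected weight on the set where $g_j\ne f(r_j,\cdot)$ is at most the probability that $x$ is not isolated in $C_j$. This also holds for a measured query, since $\mathcal P$ preserves the distribution of the address.

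Given $\xi$ and $x$, the events $k\notin S$ for $k\in[n]$ are independent. Each has probability zero if $x_k\ne\xi_k$, and otherwise probability
\[
\frac{1-\lambda}{1-\lambda/2}\le1-\lambda/2.
\]
A neighbor of $x$ lies in $C_j$ only if $S$ avoids the $d$ or more positions where it differs from $x$. Thus some neighbor lies in $C_j$ with probability at most $\delta$. By~\eqref{eq:hit}, each $i\ne j$ contributes at most $\delta$ more. The expected weight is at most $M\delta$. By Lemma~\ref{lem:bbbv} and Jensen's inequality, this step costs at most $2\sqrt{M\delta}$.

\paragraph{Moving the other queries to $f'$.}
For this step we measure weights in the decoupled execution. That execution is determined by $(S,f',g_j)$, so by~\eqref{eq:indep} it is independent of the $r_i$ given $S$. The functions $f$ and $f'$ differ only on $R$, and $u\in R$ exactly when $\Gamma(u)$ meets some $C_i$. By~\eqref{eq:hit}, each query has expected weight at most $M\delta$ on $R$. This step costs at most $2(T-1)\sqrt{M\delta}$.

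\paragraph{Conclusion.}
Lemma~\ref{lem:dec} bounds the effect of one replacement by $4T\sqrt{M\delta}+M^{-1/2}$. We may assume $T\sqrt\delta\le1$, since otherwise the claim is trivial. Taking $M=\lceil1/(T\sqrt\delta)\rceil\le2/(T\sqrt\delta)$ gives $(4\sqrt2+1)T^{1/2}\delta^{1/4}\le7T^{1/2}\delta^{1/4}$. Replacing the noisy queries one at a time proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:enough}}

Let $b=\lfloor1/(100\lambda)\rfloor$ and $n=bk$ with $k$ even, so that $100\lambda n\le k\le200\lambda n$. Choose a random subspace $H_0\le\F_2^k$ of dimension $k/2$, conditioned on having minimum distance at least $k/10$. There are at most $2^{0.47k}$ vectors of smaller weight, so the condition has probability $1-o(1)$. Each nonzero vector therefore lies in $H_0$ with probability $O(2^{-k/2})$.

Obtain $H\le\F_2^n$ by repeating each coordinate $b$ times. Let $f:\bits^n\to\bits^{3n}$ take independent uniform values on the cosets of $H$. Given $H$, this has redundancy $2^{k/2}\le2^{100\lambda n}$ at distance $n/10$. A classical algorithm sees the same answers as from a random oracle until it queries two addresses in one coset. With $Q$ queries its advantage is $O(Q^22^{-k/2})$.

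The $\NISQ$ algorithm runs Simon's circuit $10k$ times and takes the $k$ block parities of each output. It accepts if some subspace of dimension $k/2$ is within distance $k/20$ of all the resulting vectors.

If $f$ is $H$-periodic, then by Lemma~\ref{lem:simon} each vector is an element of $H_0^\perp$ with independent errors of rate at most $2\lambda b\le1/50$. By Hoeffding's inequality, the algorithm accepts with probability $1-o(1)$.

If $f$ is uniform, it is injective with probability $1-o(1)$, and then the vectors are independent and uniform. A ball of radius $k/20$ has at most $2^{0.29k}$ points. A union bound over subspaces gives acceptance probability at most $2^{k^2/2}\,(2^{-0.21k})^{10k}=o(1)$. \qed

\section{Random Oracles}

A random oracle is a sequence $O$ of independent uniform functions $O_n:\bits^n\to\bits^{m(n)}$. We prove the two halves of Theorem~\ref{thm:rand}.

\subsection{Simulating all circuits at once}

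Say that a circuit has \emph{size at most $s$} if it has at most $s$ qubits, at most $s$ layers, and a description of at most $s$ bits. Put $n_0=\lceil80\lambda^{-1}\ln s\rceil$. Call a query \emph{long} if its address has length $n\ge n_0$. For such $n$ we have $(1-\lambda/4)^n\le s^{-20}$.

Fix a circuit of size at most $s$, and fix $O_n$ for all $n<n_0$. As in Lemma~\ref{lem:fit}, its oracle calls are $(\lambda/2)$-noisy queries. Let $\varepsilon(O)$ be the change in its output distribution when all long queries are replaced by measured ones. Apply Theorem~\ref{thm:formal} to one query at a time, with the oracles of the other lengths fixed. This gives $\E\,\varepsilon(O)\le7s^{3/2}s^{-5}=7s^{-7/2}$. Hence $G=\{O:\varepsilon(O)\le14s^{-7/2}\}$ has probability at least $1/2$.

For each long address $u$, let $w_u(O)$ be the total weight on $u$ of all oracle calls in both versions of the circuit. After the noise $D_{\lambda/2}^{\otimes n}$, every address has probability at most $(1-\lambda/4)^n$. So $w_u\le2s^{-19}$ and $\sum_uw_u\le2s$, which gives $\|w\|_2\le2s^{-9}$.

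Apply Lemma~\ref{lem:tal} with $t=s$. Except with probability $2e^{-s^2/4}$, there is $O'\in G$ that differs from $O$ on a set of total weight at most $2s^{-8}$. By Lemma~\ref{lem:bbbv} and Cauchy--Schwarz,
\[
\varepsilon(O)\le\varepsilon(O')+2\sqrt{2s\cdot2s^{-8}}\le18s^{-7/2}.
\]
There are fewer than $2^{s+1}$ circuits of size at most $s$. By the Borel--Cantelli lemma, with probability one this bound holds for all of them, for all large $s$.

An algorithm running in time $s$ runs at most $s$ such circuits. The bound holds however they are chosen, so replacing them all changes its output by at most $18s^{-5/2}\le1/s$. The simulator reads the fewer than $2^{n_0}=s^{O(1/\lambda)}$ short entries, and makes at most one classical query for each remaining query. \qed

\subsection{A speedup of degree $\Omega(1/\lambda)$}

Let $n$ be even and $N=2^{n/2}$. Write the random Boolean oracle as $f(w,x)$ with $w,x\in\bits^{n/2}$, and call $f(w,\cdot)$ a \emph{row}. Define the score
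\[
u_w(z)=\frac1N\Bigl(\sum_x(-1)^{f(w,x)+z\cdot x}\Bigr)^2 .
\]
Set $\eta=(1-\lambda)^{4(n+1)}$ and $k=\lceil2000/\eta^2\rceil$. The task is to output $k$ pairs $(w_i,z_i)$, with distinct $w_i$, whose average score is at least $1+\eta$. For $\lambda\le1/100$ we have $1/\eta=O(2^{0.06n})$, so $k^2=o(N)$.

\paragraph{The $\NISQ$ algorithm.}
Repeat the following $k$ times. Choose $w$ uniformly, query the oracle on $\ket w\ket+^{\otimes n/2}\ket-$, and measure the second half of the address in the Hadamard basis to get $z$.

Fix the Pauli errors in one run. The oracle sees some row $w\oplus a$, and $z=y\oplus e$ for a fixed $e$. Here $y$ is drawn from $u_{w\oplus a}/N$ if the answer qubit enters as $\ket-$, and $y=0$ if it enters as $\ket+$. If $a\ne0$ or the answer qubit is $\ket+$, then $z$ is independent of row $w$. The score then has mean $1$ and second moment at most $3$.

Otherwise the mean score is $N^{-1}\sum_y\E[u_w(y)u_w(y\oplus e)]$. Expanding the fourth moment gives $3-2/N$ if $e=0$, and $1-2/N$ if $e\ne0$. By H\"older's inequality, the second moment is at most $\E\,u_w(0)^3\le15$.

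A run is free of errors with probability at least $\eta$. So its score has mean at least $1+2\eta-2/N\ge1+3\eta/2$ and variance at most $15$. Except with probability $O(k^2/N)$, different runs involve disjoint rows, and then their scores behave as if each run had its own oracle. By Chebyshev's inequality the algorithm fails with probability at most $60/(k\eta^2)+o(1)<1/10$. Its running time is $s=2^{O(\lambda n)}$.

\paragraph{Classical algorithms.}
Suppose there are $Q\le\sqrt{\eta N/2}$ queries, and condition on the transcript and the output. The scores of distinct rows are independent. Each has the form $(c+Y)^2/N$, where $|c|\le Q$ and $Y$ is a sum of at most $N$ independent signs. Its mean is at most $1+\eta/2$, and its variance is at most $2+4Q^2/N\le4$. The success probability is at most $16/(k\eta^2)<1/100$. Thus $\Omega(2^{n/5})=s^{\Omega(1/\lambda)}$ queries are needed. \qed

\section{Simon's Problem and Forrelation}

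We prove Theorem~\ref{thm:two}. For the upper bounds we may assume $\lambda\le1/2$, since otherwise reading the whole table suffices.

\subsection{Simon's problem}

The input $f:\bits^n\to\bits^n$ is either one-to-one, or two-to-one with a period $s\ne0$.

\paragraph{Lower bound.}
Suppose $A$ solves the problem with $T\le e^{\lambda n/300}$ queries. Zhandry~\cite{Zha15} showed that $T$ quantum queries distinguish a random permutation of $\bits^n$ from a random function with advantage $O(T^3/2^n)$. Apply this directly, and also after composing with $x\mapsto\min(x,x\oplus s)$. It follows that, for every $s\ne0$, the algorithm $A$ distinguishes a random function from a random $s$-periodic function with advantage $1/3-o(1)$.

Choose $s$ uniformly among strings of weight at least $n/3$. For each such $s$, both distributions have redundancy at most $2$ at distance $n/3$. By Theorem~\ref{thm:main}, the classical algorithm $\bar A$ also has advantage $1/3-o(1)$. But it sees identical answers in the two cases until it queries a pair $x,x\oplus s$, which has probability $O(T^2/2^n)$. This is a contradiction.

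\paragraph{Upper bound.}
Let $z$ be the output of Simon's circuit and let $t\ne0$. By Lemma~\ref{lem:simon}, $\E(-1)^{t\cdot z}$ equals $(1-\lambda)^{4|t|}$ if $t$ is the period, and zero otherwise. By Hoeffding's inequality and a union bound, $O(n(1-\lambda)^{-8n})$ runs suffice to test every $t$. \qed

\subsection{Forrelation}

Let $N=2^{n-1}$, and let $H$ be the normalized $N\times N$ Hadamard matrix. The first address bit selects one of two sign vectors $f_0,f_1\in\{\pm1\}^N$. With $\Phi=f_0^\top Hf_1/N$, the problem is to distinguish $\Phi\ge3/5$ from $|\Phi|\le1/100$.

\paragraph{The hard distribution.}
We smooth the Gaussian distribution of~\cite{AA18}. Let $V$ be the $2N\times N$ matrix obtained by stacking $I$ on $H$, and let $Z=VF$ for a standard Gaussian vector $F$. Put $f(u)=\mathrm{sgn}(Z_u+\sigma\theta_u)$, where the $\theta_u$ are independent standard logistic variables.

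Given $Z_u=z$, the mean of $f(u)$ is $\chi(z)=\tanh(z/2\sigma)$, an odd function. Its Hermite expansion shows that $\E\Phi\ge(\E[Z_u\chi(Z_u)])^2$, which tends to $2/\pi$ as $\sigma\to0$. Fix a constant $\sigma$ for which this is at least $0.62$. Since $\Phi\le1$, we get $\Pr[\Phi\ge3/5]\ge1/20$. A uniform $f$ has $|\Phi|\le1/100$ with probability $1-o(1)$. After constantly many repetitions, an algorithm for Forrelation therefore distinguishes these two distributions with constant advantage.

A classical algorithm with $T=O(e^{\lambda n/300})$ queries cannot do so, even if it sees the entries of $Z$. Distinct entries have covariance at most $N^{-1/2}$ in absolute value. Given at most $T$ entries, each of size at most $n$, a new entry is Gaussian with mean $O(Tn/\sqrt N)$ and variance $1-O(T/N)$. So the transcript is within $O(T^2n/\sqrt N)+o(1)=o(1)$ of the transcript for independent Gaussians, which give a uniform $f$.

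It remains to show that, for such $T$, replacing noisy queries by measured ones has effect $o(1)$. For uniform $f$ this is Theorem~\ref{thm:formal}. For the Gaussian distribution we use Lemma~\ref{lem:dec}. We work with $\lambda$-noisy queries and substitute $\lambda/2$ at the end.

\paragraph{The coupling.}
Draw $F'$, $Z'=VF'$ and $f'$ as above. Independently, let $g_i(y)=\mathrm{sgn}(W_{i,y}+\sigma\theta_{i,y})$, with fresh standard Gaussian and logistic variables. We construct $f$ from these. This specifies a joint law of the kind required by Lemma~\ref{lem:dec}, provided $f$ has the correct distribution for every $S,r_1,\dots,r_M$.

Put $\kappa=2M2^{-|S|/2}$. If $\kappa>1/2$ or two of the $r_i$ coincide, draw $f$ independently. Given $S$, this happens with probability $O(\kappa)$.

Otherwise let $C=\bigcup_iC_i$, index $W$ by $C$, and let $V_C$ consist of the rows of $V$ in $C$. Write $V_CV_C^\top=I+K$. Fixing the same $t$ coordinate positions in the row and column indices of $H$ leaves $2^{-t/2}$ times an orthogonal matrix. Hence $\|K\|\le M2^{-(|S|-1)/2}\le\kappa$. The matrix $P=(I+K)^{-1/2}V_C$ has orthonormal rows, so
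\[
F=F'+P^\top(W-PF')
\]
is standard Gaussian. Define $f$ from $Z=VF$, using the logistic variables of the $g_i$ on $C$ and those of $f'$ elsewhere. It has the correct distribution.

On $C$ we have $Z_C=(I+K)^{1/2}W$, so each $Z_u-W_u$ has standard deviation at most $\kappa$. For $u\notin C$ we have $\|V_CV_u^\top\|^2\le|C|/N\le\kappa^2$, so $Z_u-Z'_u$ has standard deviation at most $2\kappa$. Let $\beta$ be the largest absolute value of these $2^n$ centered Gaussians. Given $S$ and the $r_i$, its mean is $O(\kappa\sqrt n)$.

Now condition on all variables other than the logistic ones and $f$, including the signs $f'$ and $g_i$. This fixes the decoupled execution. Each logistic variable is conditioned to lie in a half-line, and the logistic distribution has hazard rate at most one. So each $f(u)$ differs from its counterpart in $g_i$ or $f'$ with probability at most $\beta/\sigma$. In addition, the decoupled execution is independent of the $r_i$ given $S$. Its queries to $f'$ therefore have expected weight at most $M2^{-|S|}\le\kappa$ on $C$.

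By Lemma~\ref{lem:bbbv}, the hypothesis of Lemma~\ref{lem:dec} holds with
\[
\varepsilon=O\Bigl(\E\kappa+T\bigl(\sqrt n\;\E\kappa\bigr)^{1/2}\Bigr),\qquad\text{where}\quad\E\kappa\le2M(1-\lambda/4)^n.
\]
Take $M=nT^2$. The total error $T(2\varepsilon+M^{-1/2})$ is then $O(nT^3e^{-\lambda n/8})+n^{-1/2}$. With $\lambda/2$ in place of $\lambda$, this is $o(1)$ for $T=O(e^{\lambda n/300})$. The lower bound follows.

\paragraph{Upper bound.}
The circuit with three Hadamard layers and two phase queries outputs the zero string with probability $\Phi^2$~\cite{AA18}. We estimate this by probabilistic error cancellation~\cite{TBG}. The inverse $D_\lambda^{-1}=(\mathrm{id}-\lambda D_1)/(1-\lambda)$ is a signed combination of Pauli conjugations, of total weight at most $(1+\lambda)/(1-\lambda)$. The circuit has $6(n+1)$ noise locations. Each is next to a gate layer into which a Pauli can be merged. Sampling these Paulis gives an unbiased estimator of $\Phi^2$ of magnitude $2^{O(\lambda n)}$, so $2^{O(\lambda n)}$ runs suffice. \qed

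\section{One-Sided Noise}

We prove Theorem~\ref{thm:one}. Put $\theta=1-\lambda$ and $\alpha=1-\theta^2/50$.

\subsection{The problem and its classical hardness}

For an integer $j\to\infty$, let $q=4^j$, $\ell=2^j-1$, $b=2^j+1$, $N=\ell b=q-1$ and $k=\lfloor\alpha N\rfloor$. The folded Reed--Solomon code evaluates polynomials of degree at most $k$ at the consecutive powers of a generator of $\F_q^*$, and groups the values into $\ell$ blocks of length $b$. We view it as a binary linear code with $\ell$ blocks of $n=2jb$ bits, and write $L=n\ell$.

\begin{lemma}[List recovery~\cite{GR}; see {\cite[Section 4.3]{YZ}}]\label{lem:gr}
Let $Q,r,s$ be positive integers with $s\le b$, and let $0<\zeta<1$. Suppose that
\[
(1-\zeta)\ell\ge\Bigl(1+\frac sr\Bigr)\frac{(NQk^s)^{1/(s+1)}}{b-s+1}
\qquad\text{and}\qquad
(r+s)(NQ/k)^{1/(s+1)}<q .
\]
Then for any sets $X_1,\dots,X_\ell$ of size at most $Q$, at most $q^s$ codewords have their $i$-th block in $X_i$ for at least $(1-\zeta)\ell$ indices $i$.
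\end{lemma}

\noindent Take $s=\lfloor\sqrt\ell\rfloor$, $r=\ell$, $Q=\lfloor\alpha^{-s/2}\rfloor$ and $\zeta=(1-\sqrt\alpha)/2$. The right side of the first condition is $(\sqrt\alpha+o(1))\ell$, and the left side of the second is $O(\ell)$. So both hold for large $j$.

Apply an independent uniformly random invertible $\F_2$-linear map to each block. Let $G$ be a full-rank $\kappa\times L$ binary matrix whose kernel is the resulting code, so that $\kappa\le(1-\alpha)L$. Choose $\tau\in\F_2^\kappa$ uniformly. Both $G$ and $\tau$ are public, and we fix them at the end.

The oracle is a random $f:\bits^n\to\bits^\ell$, with output bits $f_1,\dots,f_\ell$. The task is to find
\[
x=(x_1,\dots,x_\ell)\quad\text{with}\quad Gx=\tau\quad\text{and}\quad f_i(x_i)=0\ \text{ for all }i.
\]
A solution can be checked with $\ell\le n$ queries.

Classical hardness holds for every $G$ and $\tau$, by the argument of~\cite{YZ}. The coset $\{Gx=\tau\}$ is the image of the code under a bijection on each block, so Lemma~\ref{lem:gr} applies to it. Consider an algorithm that makes $Q-\ell$ queries and then queries the blocks of its output. Reveal the bits $f_i(u)$ of its answers one at a time.

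Say that a word $x$ of the coset becomes \emph{close} when $\lceil(1-\zeta)\ell\rceil$ of the bits $f_i(x_i)$ have been revealed. At that moment, its remaining bits all vanish with probability $2^{-\lfloor\zeta\ell\rfloor}$. At most $q^s=2^{o(\ell)}$ words ever become close, and a valid output is among them. So the success probability is $o(1)$. Finally, $Q-\ell\ge2^{n^{1/3}}$ for large $n$, because $\ell=\Theta(n/\log n)$.

\subsection{The quantum algorithm}

\paragraph{Preparing the states.}
For block $i$, query the address $\ket+^{\otimes n}$, with the $i$-th answer qubit in $\ket0$ and the others in $\ket+$. Then measure the $i$-th answer qubit.

Noise before the query changes the address to $Z^{e_i}\ket+^{\otimes n}$, where $e_i$ has independent bits of mean $\lambda/2$. For noise after the query, first copy the address in the standard basis. Afterwards, add the copy to the noisy register and discard that register. This leaves the same phase error on the copy, as in the repetition gadget of~\cite{SC}. In both cases, outcome $0$ leaves $Z^{e_i}\ket{f_i^{-1}(0)}$, where the ket denotes a uniform superposition and $e_i$ is independent of $f$.

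Condition on each $f_i$ having at least $2^n/3$ zeros, which has probability $1-o(1)$. With $n$ attempts per block, and so at most $n^2$ queries, we obtain with probability $1-o(1)$ the state
\[
\ket\psi=\bigotimes_{i=1}^\ell Z^{e_i}\ket{f_i^{-1}(0)}.
\]
The errors $e_i$ are unknown, and they are never corrected.

\paragraph{Decoding.}
Let $v\in\bits^L$ be the outcome of measuring $\ket\psi$ in the Hadamard basis. Averaged over $f$ and the errors, its blocks are independent and have the form $e_i\oplus y_i$. Here $y_i=0$ with probability $\E|f_i^{-1}(0)|/2^n\ge1/2$. Otherwise $y_i$ is a uniform nonzero vector, by symmetry under invertible linear maps. So each bit of $v$ has mean at most $1/2-\theta/4+o(1)$. By Hoeffding's inequality over the blocks, $|v|\le(1/2-\theta/5)L$ with probability $1-o(1)$.

Any $\lfloor\alpha\ell\rfloor$ blocks of a codeword can take arbitrary values. Hence every nonzero word of the dual code has more than $\alpha\ell$ nonzero blocks. Under the random linear maps, these become independent uniform nonzero vectors, independent of $v$. Treating them as uniform vectors changes probabilities by a factor of at most $(1-2^{-n})^{-\ell}\le2$. Since $\alpha/2\ge1/2-\theta/10$, Hoeffding's inequality shows that the image $w$ of a fixed nonzero dual word satisfies
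\[
\Pr\bigl[\,|v\oplus w|\le(1/2-\theta/5)L\,\bigr]\le2e^{-\theta^2L/50}.
\]
There are at most $2^{\theta^2L/50}$ dual words. So with probability $1-o(1)$, nearest-codeword decoding recovers $u$ from $G^\top u\oplus v$ for every $u\in\F_2^\kappa$.

Let $\Lambda_u$ project onto the Hadamard basis states that decode to $u$, and put $\ket{\psi_u}=Z^{G^\top u}\ket\psi$. We have shown that
\[
\pi=2^{-\kappa}\sum_u\bra{\psi_u}\Lambda_u\ket{\psi_u}
\]
has expectation $1-o(1)$ over $G$, $f$ and the errors.

\paragraph{Finding a solution.}
From one copy of $\ket\psi$, prepare $2^{-\kappa/2}\sum_u(-1)^{u\cdot\tau}\ket u\ket{\psi_u}$. Coherently decode the second register and add the result to the first. Then measure both registers and output the second. The component in which the first register is zero is $\ket{\phi_\tau}$, which we compare with $\ket{\iota_\tau}$:
\[
\ket{\phi_\tau}=2^{-\kappa/2}\sum_u(-1)^{u\cdot\tau}\Lambda_u\ket{\psi_u},\qquad
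\ket{\iota_\tau}=2^{-\kappa/2}\sum_u(-1)^{u\cdot\tau}\ket{\psi_u}.
\]
The vector $\ket{\iota_\tau}$ is $2^{\kappa/2}$ times the projection of $\ket\psi$ onto $\{Gx=\tau\}$. So it is supported on solutions, and $\E_\tau\|\iota_\tau\|^2=1$. If $p_\tau$ is the success probability, then Cauchy--Schwarz gives
\[
\pi=\E_\tau\langle\iota_\tau|\phi_\tau\rangle\le\E_\tau\bigl[\|\iota_\tau\|\sqrt{p_\tau}\bigr]\le\sqrt{\E_\tau p_\tau}.
\]
The overall success probability is therefore at least $(\E\pi)^2-o(1)=1-o(1)$. By averaging, some fixed $G$ and $\tau$ achieve this. \qed

\end{document}
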